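# Second order correctness of the Bootstrap for the LASSO under variable selection consistency: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Chatterjee and Lahiri (*Bernoulli* **32** (2026) 2865–2893) showed that the Residual and the Perturbation Bootstrap approximate the law of a bias corrected, studentized LASSO estimator with error $o_p(n^{-1/2})$, uniformly over convex sets. We give a short proof that quotes no result on Edgeworth expansions or on the LASSO. One argument covers the original sample, both Bootstrap methods, and both polynomial and exponential growth of the dimension. The main step is to add Gaussian noise of size $n^{-3/5}$ to the underlying sums. Fourier inversion then gives an approximation in total variation, and studentization becomes a change of scale under an integral. Finitely many moments suffice even in exponential dimension. One constant in the published lower bound on the penalty must be corrected, as we show by an example.

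*Keywords:* Bootstrap; Edgeworth expansion; LASSO; second order correctness; total variation

## 1. Introduction

Suppose that the responses follow the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with non-random $x_i\in\mathbb R^p$ and iid errors of mean $0$ and variance $\sigma^2>0$. The nonzero coordinates of $\beta$ are the first $p_0\ge1$. The design, $\beta$, $p$ and $p_0$ may all change with $n$. The LASSO of Tibshirani (1996) is
$$\hat\beta_n=\arg\min_t\Big\{\sum_{i=1}^n(y_i-x_i't)^2+\lambda_n\sum_{j=1}^p|t_j|\Big\}.\tag{1.2}$$
We study $T_n=\sqrt nD_n(\hat\beta_n-\beta)$, where $D_n$ is a $q\times p$ matrix and $q$ is fixed.

A penalty large enough for consistent variable selection typically gives $T_n$ a diverging bias. The main theorem of Das, Chatterjee and Lahiri (2026), cited below as DCL, says that after bias correction and studentization both the Residual Bootstrap (RB) and the Perturbation Bootstrap (PB) are second order correct. It appears there as Theorem 3 for polynomial $p$, and as Theorems 4 and 5 for exponential $p$. Their proof, as outlined in the article, uses Edgeworth expansions for the original and Bootstrap pivots, a conditional Cramér condition, and a different concentration inequality for each growth rate. Its details are in a supplement, which we have not consulted.

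We shorten the argument in two ways.

First, the original, RB and PB errors all consist of constants times iid variables. Once a few moment bounds are checked, the three cases can be handled together.

Second, we do not expand the law of the pivot directly. Up to a remainder $o(n^{-1/2})$, each pivot is a function of a normalized sum in $\mathbb R^{q+1}$. Noise of size $n^{-3/5}$ added to that sum can be absorbed in the same remainder. The noisy sum has a density, which Fourier inversion approximates uniformly, and hence in $L^1$. This removes the need for a general Edgeworth theorem, for the smoothing inequality and derivatives of characteristic functions behind such theorems, and for cumulant calculations for studentized statistics.

The result is Theorem 1. Its moment and dimension conditions are weaker than those of DCL. There is one qualification. Their lower bound on $\lambda_n$ has a constant proportional to $1/(1-\eta)$, where $\eta$ is the margin in the irrepresentable condition. The right factor is $\sigma/\eta$, and Proposition 1 shows that their Theorem 3 can fail without this correction. Their separate results on symmetric intervals and heteroscedastic errors are not treated here.

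Several ingredients come from earlier work. The explicit LASSO solution is the usual witness construction (cf. Zhao and Yu (2006), Wainwright (2009)), and DCL use it in the same way. Related second order results for the Adaptive LASSO are due to Chatterjee and Lahiri (2013) and Das, Gregory and Lahiri (2019). Horowitz and Rafi (2024) reduce a thresholded SCAD estimator to the oracle estimator, for fixed $p_0$ and $p<n$, and then invoke classical Bootstrap theory. Multipliers that match the third moment go back to Liu (1988) and Mammen (1993).

Smoothing by convolution and our characteristic function estimates are classical (cf. Bhattacharya and Rao (1986)). Lahiri (1993) added noise to a studentized statistic in order to bootstrap lattice data, whereas here the noise appears only in the proof. Changing variables in an expansion of a density is the idea of Bhattacharya and Ghosh (1978), of which we need only an explicit special case. For expansions in total variation see Bally and Caramellino (2016). For Cramér conditions on empirical laws see Singh (1981), Hall (1992) and Song (2018).

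Section 2 recalls the two Bootstrap methods and Section 3 lists the assumptions. The results are stated in Section 4 and proved in Section 5.

## 2. Description of the Bootstrap methods

Let $\hat{\mathcal A}_n$ be the support of $\hat\beta_n$. Let $\check\beta_n$ be the least squares estimator on $\hat{\mathcal A}_n$, extended by zeros. Write $\hat\epsilon_i=y_i-x_i'\check\beta_n$ for the residuals and $\bar{\hat\epsilon}$ for their mean.

### 2.1. Residual Bootstrap

Draw $\epsilon_1^*,\dots,\epsilon_n^*$ with replacement from the values $\hat\epsilon_i-\bar{\hat\epsilon}$. Solving (1.2) with responses $y_i^*=x_i'\check\beta_n+\epsilon_i^*$ gives $\hat\beta_n^*$. Put $T_n^*=\sqrt nD_n(\hat\beta_n^*-\check\beta_n)$.

### 2.2. Perturbation Bootstrap

Let $G_1^*,\dots,G_n^*$ be iid, nonnegative and independent of the data, with mean $\mu>0$. Put $w_i=(G_i^*-\mu)/\mu$. Solving (1.2) with responses $x_i'\check\beta_n+\hat\epsilon_iw_i$ gives $\hat\beta_n^{**}$. Put $T_n^{**}=\sqrt nD_n(\hat\beta_n^{**}-\check\beta_n)$.

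For both methods, $\mathbb P^*$ denotes probability given the data.

## 3. Assumptions

Split the design matrix as $X=(X_1,X_2)$ after column $p_0$. A superscript $(1)$ selects the first $p_0$ coordinates or columns. Set
$$C_{11}=n^{-1}X_1'X_1,\qquad C_{21}=n^{-1}X_2'X_1,\qquad H=(h_{ik})=n^{-1}X_1C_{11}^{-1}X_1',$$
$$s=\operatorname{sgn}(\beta^{(1)}),\qquad \xi_i=D_n^{(1)}C_{11}^{-1}x_i^{(1)},\qquad \Sigma_n=n^{-1}\sum_i\xi_i\xi_i'.$$
Let $a_j=(a_{1j},\dots,a_{nj})'$, $j\le p$, be the columns of $\big(X_1C_{11}^{-1},\,(I-H)X_2\big)$. A random vector satisfies *Cramér's condition* if its characteristic function $\chi$ has $\limsup_{\|z\|\to\infty}|\chi(z)|<1$.

Fix constants $\eta,\theta\in(0,1)$, $A>0$ and $m\ge8$ with $m>6/(1-\theta)$. All assumptions, including those quoted from DCL, are understood to hold for large $n$.

**(B.1)** $C_{11}$ is invertible, $\|C_{21}C_{11}^{-1}s\|_\infty\le1-\eta$, and
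$$\min_{j\le p_0}|\beta_j|>\frac{\lambda_n}{2n}\big(\|C_{11}^{-1}s\|_\infty+\eta\big).$$

**(B.2)** $\max_{j\le p}n^{-1}\sum_ia_{ij}^2\le A^2$, and
$$\max_{j\le p_0}n^{-1}\sum_ix_{ij}^8+\max_{j\le p}n^{-1}\sum_ia_{ij}^8+n^{-1}\sum_i\|\xi_i\|^8+\|\Sigma_n^{-1}\|=O(1).$$

**(B.3)** $p_0=O(\sqrt n(\log n)^{-3/2})$, $\log p=O(n^\theta)$, and $\lambda_n\ge12A\sigma\eta^{-1}\sqrt{n\log(np)}$.

**(B.4)** $\mathbb E|\epsilon_1|^m<\infty$, and $(\epsilon_1,\epsilon_1^2)$ satisfies Cramér's condition.

**(B.5)** (PB only.) $\mathbb Ew_1^2=\mathbb Ew_1^3=1$, $\mathbb E|w_1|^m<\infty$, and $(w_1,w_1^2)$ satisfies Cramér's condition.

Assumption (B.1) consists of the irrepresentable and beta-min conditions. For polynomial $p$ of any degree one can take $\theta=1/5$ and $m=8$. Below, the labels (A.1)–(A.7) and the constants $r,K_r,\tilde K,\delta,\delta_1$ are those of DCL.

## 4. Studentization and second order correctness

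Define $\hat C_{11}$, $\hat\xi_i$ and $\hat\Sigma_n$ as above, with $\hat{\mathcal A}_n$ in place of $\{1,\dots,p_0\}$. Let $\hat d\in\mathbb R^p$ equal $\frac{\lambda_n}{2n}\hat C_{11}^{-1}\operatorname{sgn}(\check\beta_{n,\hat{\mathcal A}_n})$ on $\hat{\mathcal A}_n$ and vanish elsewhere. The estimated bias of $T_n$ is $\dot b_n=-\sqrt nD_n\hat d$. The studentizing quantities are
$$\check\sigma_n^2=n^{-1}\sum_i\hat\epsilon_i^2,\qquad\hat\sigma_n^2=n^{-1}\sum_i(\hat\epsilon_i-\bar{\hat\epsilon})^2,\qquad\tilde\Sigma_n=n^{-1}\sum_i\hat\xi_i\hat\xi_i'\hat\epsilon_i^2,$$
$$\sigma_n^{*2}=n^{-1}\sum_i\{y_i^*-x_i'(\hat\beta_n^*+\hat d)\}^2,\qquad\sigma_n^{**2}=n^{-1}\sum_i\{y_i-x_i'(\hat\beta_n^{**}+\hat d)\}^2w_i^2.$$
The pivots are
$$\breve R_n=\hat\sigma_n^{-1}(T_n-\dot b_n),\qquad\breve R_n^*=\sigma_n^{*-1}(T_n^*-\dot b_n),$$
$$\tilde R_n=\check\sigma_n^{-1}\hat\Sigma_n^{-1/2}(T_n-\dot b_n),\qquad\tilde R_n^*=\sigma_n^{**-1}\check\sigma_n\tilde\Sigma_n^{-1/2}(T_n^{**}-\dot b_n).$$
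These are the pivots of DCL, after removing a misprinted factor $\sqrt n$ from $\dot b_n$ and restoring $n^{-1}$ in two variance estimators. Where a pivot is undefined, give it any value. Let $\mathcal C_q$ be the class of convex Borel sets in $\mathbb R^q$.

**Theorem 1.** *Under (B.1)–(B.4),*
$$\sup_{B\in\mathcal C_q}\big|\mathbb P^*(\breve R_n^*\in B)-\mathbb P(\breve R_n\in B)\big|=o_p(n^{-1/2}).\tag{4.1}$$
*Under (B.1)–(B.5),*
$$\sup_{B\in\mathcal C_q}\big|\mathbb P^*(\tilde R_n^*\in B)-\mathbb P(\tilde R_n\in B)\big|=o_p(n^{-1/2}).\tag{4.2}$$

### 4.1. $p$ grows polynomially

**Corollary 1.** *Theorem 3 of DCL holds with (A.7)(i) replaced by*
$$\lambda_n\ge12\sqrt{rK_r}\,\sigma\eta^{-1}\sqrt{n\log n}.\tag{4.3}$$

The printed (A.7)(i) is $\lambda_n\ge re^{2r}K_r^{1/2}(1-\eta)^{-1}\sqrt{n\log n}$, with $r\ge4$. It implies (4.3) whenever $\sigma(1-\eta)/\eta\le\sqrt r\,e^{2r}/12$, a bound that exceeds $496$. In that range we therefore obtain the theorem with its printed constant. The next result shows that the factor $\sigma/\eta$ cannot be dropped in general.

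**Proposition 1.** *Let $n$ be even, $x_i=(1,\,1-\eta+(-1)^i)'$, $\beta=(1,0)'$, $D_n=(1,\,2-\eta)$, $\epsilon_1\sim N(0,\sigma^2)$ and $\lambda_n=\sigma\eta^{-1}\sqrt{n\log n}$. Then (4.1) fails. However, the printed assumptions of Theorem 3 of DCL hold if $\sigma(1-\eta)/\eta$ is large enough.*

### 4.2. $p$ grows exponentially

Theorems 4 (RB) and 5 (PB) of DCL assume sub-Weibull errors of order $\gamma$, sub-Gaussian multipliers for the PB, and that $\lambda_n$ is at least a constant times $n^{1/2+\delta}$, where $0<\delta<1/2$.

**Corollary 2.** *Theorem 4 of DCL holds as stated, and so does their Theorem 5 for $\gamma<2$. For $\gamma\ge2$, their Theorem 5 holds with (A.7)(i)′ replaced by $\lambda_n\ge13A\sigma\eta^{-1}n^{1/2+\delta}$.*

**Remark 4.1.** For $\gamma\ge2$ the printed constant in (A.7)(i)′ exceeds $196\tilde K\sigma/(1-\eta)$, and the design bound $\tilde K$ of (A.2)(i)′ is an admissible value of $A$. That constant thus suffices for $\eta\ge1/16$. It suffices for all $\eta$ once $1-\eta$ is corrected to $\eta$.

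## 5. Proofs

### 5.1. Notation

The letters $C,c$ denote positive constants that do not depend on $n$. The standard normal law on $\mathbb R^q$ is $\Phi$, with density $\phi$, and $\phi_\Lambda$ is the $N(0,\Lambda)$ density. Besides the inequalities of Markov, Hölder and Minkowski, Theorem 1 uses three textbook bounds.

- *Marcinkiewicz–Zygmund:* $\mathbb E|\sum_ib_i\epsilon_i|^k\le C_k\|b\|^k\,\mathbb E|\epsilon_1|^k$ for $k\ge2$.
- *Hoeffding:* a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_il_i^2)$.
- *Paley–Zygmund:* if $N\ge0$, then $\mathbb P(N\ge\mathbb EN/2)\ge(\mathbb EN)^2/(4\mathbb EN^2)$.

Let $u=(I-H)\epsilon$ be the residual vector of the true submodel, with mean $\bar u$. We consider three arrays $e_i=\rho_i\zeta_i$:

| Array | $\rho_i$ | $\zeta_i$ |
|---|---|---|
| (O) | $1$ | $\epsilon_i$ |
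| (R) | $1$ | iid draws from $u_1-\bar u,\dots,u_n-\bar u$ |
| (P) | $u_i$ | $w_i$ |

Array (P) is used only under (B.5). The symbols $\mathsf P,\mathsf E$ are unconditional for (O), and conditional on the data for (R) and (P). Under $\mathsf P$, the $\rho_i$ are constants and the $\zeta_i$ are iid and centered. Write $\chi_\zeta$ for the characteristic function of $(\zeta_1,\zeta_1^2)$, and $\chi$ for that of $(\epsilon_1,\epsilon_1^2)$. Put
$$\omega^2=n^{-1}\sum_i\mathsf Ee_i^2,\qquad\Gamma=n^{-1}\sum_i\xi_i\xi_i'\,\mathsf Ee_i^2,$$
$$Y_i=\big(\Gamma^{-1/2}\xi_ie_i,\ \omega^{-2}(e_i^2-\mathsf Ee_i^2)\big),\qquad Y=(S,V)=n^{-1/2}\sum_iY_i\in\mathbb R^q\times\mathbb R.$$
Call $e\in\mathbb R^n$ *small* if $\max_{j\le p}|a_j'e|\le\eta\lambda_n/4$.

Finally, set $L=\log(np)$, $\tau=(\log n)^{-2/3}$ and $M=n^\alpha$, where $3/(2m)<\alpha<(1-\theta)/4$. Then
$$nM^{-m}=o(n^{-1/2}),\qquad M^4L=o(n).\tag{5.1}$$

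### 5.2. Preliminary lemmas

**Lemma 1.** *Let $e$ be small and $\|b-\beta^{(1)}\|_\infty\le\eta\lambda_n/(4n)$. The LASSO with response $X_1b+e$ has a unique solution $\hat t$. It vanishes beyond coordinate $p_0$, and*
$$\hat t^{(1)}=b+n^{-1}C_{11}^{-1}X_1'e-\frac{\lambda_n}{2n}C_{11}^{-1}s,\qquad\operatorname{sgn}(\hat t^{(1)})=s.$$

*Proof.* Define $\hat t$ by this formula. The middle term has coordinates $a_j'e/n$, so (B.1) gives the signs. Let $g=2X'(X_1b+e-X\hat t)$. Then $g^{(1)}=\lambda_ns$, and for $j>p_0$,
$$|g_j|\le2|a_j'e|+\lambda_n(1-\eta)<\lambda_n.$$
The criterion at $t$ minus the criterion at $\hat t$ equals
$$\|X(t-\hat t)\|^2+\sum_j(\lambda_n|t_j|-g_jt_j)\ge0.$$
Equality forces $t_j=0$ for $j>p_0$, and then $t=\hat t$ since $C_{11}$ is invertible. ∎

The next lemma collects the facts we need about the residuals.

**Lemma 2.** *The following hold for each array.*

(a) *$n^{-1}\sum_i\mathsf E|e_i|^m=O_p(1)$ and $\sum_ih_{ii}\mathsf Ee_i^4=O_p(p_0)$.*

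(b) *For $k=2,3$ and non-random $b_i$ with $n^{-1}\sum_ib_i^2=O(1)$, we have $n^{-1}\sum_ib_i(\mathsf Ee_i^k-\mathbb E\epsilon_1^k)=o_p(1)$.*

(c) *$\max_jn^{-1}\sum_ia_{ij}^2\mathsf Ee_i^2\le A^2\sigma^2+o_p(1)$.*

(d) *For (R), $\mathsf E\zeta_1^k=\mathbb E\epsilon_1^k+o_p(1)$ for $k\le4$, and $\sup_{\|z\|\le n^{1/4}}|\chi_\zeta(z)-\chi(z)|=o_p(1)$.*

*Proof.* Let $2\le k\le m$. Since $\sum_lh_{il}^2=h_{ii}\le1$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|(H\epsilon)_i|^k\le Ch_{ii}$. It also gives $\mathbb E|\bar\epsilon|^k\le C/n$ for the mean $\bar\epsilon$ of the errors. Let $\tilde u_i$ stand for either $u_i$ or $u_i-\bar u$. As $\sum_ih_{ii}=p_0$,
$$\max_i\mathbb E|\tilde u_i|^m=O(1),\qquad n^{-1}\sum_i\mathbb E|\tilde u_i-\epsilon_i|^k=O(p_0/n).\tag{5.2}$$
Markov's inequality now gives (a).

By (5.2) with $k=8$ and Hölder's inequality,
$$n^{-1}\sum_i(\tilde u_i^k-\epsilon_i^k)^2=o_p(1),\qquad k=1,\dots,4.\tag{5.3}$$
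With the law of large numbers, this gives the moments in (d), and hence (b) and (c) for (R). For (O), both (b) and (c) are immediate.

For (P) we have $\mathsf Ee_i^k=u_i^k$ when $k=2,3$. By (5.3) and Cauchy–Schwarz, we may replace $u_i$ by $\epsilon_i$ in (b), and also in (c) uniformly in $j$. The average in (b) then has mean zero and variance $O(1/n)$. In (c) we may further replace $\epsilon_i^2$ by $\min(\epsilon_i^2,M^2)$, because $\mathbb P(\max_i|\epsilon_i|>M)\to0$. By Hoeffding's inequality, each of the $p$ averages then exceeds $A^2\sigma^2+x$ with probability at most $\exp(-cx^2n/M^4)$. For fixed $x>0$ this is $o(1/p)$, by (5.1).

It remains to compare $\chi_\zeta$ with $\chi$ for (R). Let $\chi_n$ be the empirical characteristic function of the pairs $(\epsilon_i,\epsilon_i^2)$. Uniformly over $\|z\|\le n^{1/4}$,
$$|\chi_\zeta(z)-\chi_n(z)|\le n^{1/4}\cdot n^{-1}\sum_i|\tilde u_i-\epsilon_i|(1+|\tilde u_i|+|\epsilon_i|)=O_p\big(n^{1/4}\sqrt{p_0/n}\big)=o_p(1).$$
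On a $1/n$-net of this disc with $O(n^3)$ points, $\chi_n-\chi$ is uniformly $o_p(1)$ by Hoeffding's inequality. Its Lipschitz constant is $O_p(1)$, so the same holds on the whole disc. ∎

We use (b) only when $b_i$ is $1$ or a product of at most three coordinates of $\xi_i$. So Lemma 2 supplies finitely many bounds. For any $\varepsilon>0$ there are data events $E_n$, of probability at least $1-\varepsilon$ for large $n$, on which all of them hold with deterministic $O$ and $o$.

*Until the end of the proof of Theorem 1, the data for (R) and (P) are fixed in $E_n$, and all estimates are uniform over $E_n$.* In particular, $\omega^2=\sigma^2+o(1)$ and $\Gamma=\sigma^2\Sigma_n+o(1)$.

**Lemma 3.** *For each array, $\mathsf P(e\text{ is not small})=o(n^{-1/2})$.*

*Proof.* Let $e_i^M=e_i1\{|e_i|\le M\}$. By Lemma 2(a) and (5.1),
$$\sum_i\mathsf P(|e_i|>M)=o(n^{-1/2}),$$
so it suffices to treat $e^M$. For every real $x$,
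$$\log\mathsf E\exp(xe_i^M)\le x\,\mathsf Ee_i^M+x^2\,\mathsf Ee_i^2+2(xM)^4.\tag{5.4}$$
If $|x|M\le1$, this follows from $\exp(y)\le1+y+y^2$ for $|y|\le1$. Otherwise it follows from $|xe_i^M|\le(xM)^4$.

Take $x=\pm a_{ij}\sqrt{L/n}/(A\sigma)$ and sum (5.4) over $i$. Since $|\mathsf Ee_i^M|^2\le\mathsf Ee_i^2\,\mathsf P(|e_i|>M)$, the first terms sum to $o(\sqrt L)$ by Cauchy–Schwarz. The second terms sum to at most $(1+o(1))L$ by Lemma 2(c). The third terms sum to $O(L^2M^4/n)=o(L)$. For large $n$ the total is at most $2L$, for every $j$. Hence
$$\mathsf P\big(\max_j|a_j'e^M|>3A\sigma\sqrt{nL}\big)\le2p\exp(2L-3L)=2/n.$$
By (B.3), $3A\sigma\sqrt{nL}\le\eta\lambda_n/4$. ∎

**Lemma 4.** *Let $Q$ be one of the following sums of squares:*

- *$\|e-He\|^2$, for (O) or (R);*
- *$\|u\|^2-n\bar u^2$, for (O);*
- *$\sum_i\{e_i-w_i(He)_i\}^2$, for (P).*

*Then $\mathsf P\big(\big|Q-\|e\|^2\big|>5\tau\sqrt n\big)=o(n^{-1/2})$.*

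*Proof.* For independent centered $z_i$ and a symmetric matrix $N$,
$$\operatorname{Var}(z'Nz)=\sum_iN_{ii}^2\operatorname{Var}(z_i^2)+2\sum_{i\ne k}N_{ik}^2\,\mathsf Ez_i^2\,\mathsf Ez_k^2\le2\sum_{i,k}N_{ik}^2\,\mathsf Ez_i^4.\tag{5.5}$$
Suppose that $\sum_ih_{ii}\mathsf Ez_i^4=O(p_0)$, as is true for $z=e$. Then $\|Hz\|^2=z'Hz$ has mean and variance $O(p_0)$. By Chebyshev's inequality and (B.3),
$$\mathsf P(\|Hz\|^2>\tau\sqrt n)=O\big(p_0/(\tau^2n)\big)=o(n^{-1/2}).\tag{5.6}$$
This settles the first case, where $Q=\|e\|^2-\|He\|^2$. For the second, use also $n\bar u^2\le2n\bar\epsilon^2+2\|H\epsilon\|^2$ and $\mathbb P(n\bar\epsilon^2>\tau\sqrt n)\le C/(\tau^2n)$.

For (P), put $v_i=w_i^2-1$ and $z_i=u_iv_i$. Both are centered, and (5.6) applies to $z$ because $\mathsf Ez_i^4\le C\,\mathsf Ee_i^4$. Since $e_iw_i=u_i+z_i$ and $Hu=0$,
$$Q-\|e\|^2=-2(Hz)'He+\|He\|^2+(He)'\{H\operatorname{diag}(v)H\}He.$$
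It therefore suffices to show that $\mathsf P(F>1)=o(n^{-1/2})$, where $F=\sum_{i,k}h_{ik}^2v_iv_k$ is the squared Frobenius norm of $H\operatorname{diag}(v)H$.

We have $h_{ii}=n^{-1}\sum_{j\le p_0}x_{ij}a_{ij}$. Minkowski's inequality and (B.2) give $n^{-1}\sum_ih_{ii}^l=O((p_0/n)^l)$ for $l=2,3$. Thus $\mathsf EF=O(p_0^2/n)=o(1)$. By (5.5) and $h_{ik}^2\le(h_{ii}^2+h_{kk}^2)/2$,
$$\operatorname{Var}F\le C\sum_{i,k}h_{ik}^4\le C\sum_ih_{ii}^3=O(p_0^3/n^2)=o(n^{-1/2}).$$
Chebyshev's inequality completes the proof. ∎

We now add the noise. Let $Z$ be an independent standard normal vector in $\mathbb R^{q+1}$, and put
$$Y^\circ=(S^\circ,V^\circ)=Y+n^{-3/5}Z.$$
Let $\Lambda$ be the covariance matrix of $Y$, and define
$$\mathcal K(t)=n^{-1}\sum_i\mathsf E(t'Y_i)^3,\qquad\psi=\phi_\Lambda-\frac1{6\sqrt n}\mathcal K(\partial)\phi_\Lambda,$$
where $\partial$ is the vector of partial derivatives.

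**Lemma 5.** *For each array, $\psi$ and its first two derivatives are bounded by $C\exp(-c\|y\|^2)$. The density $g$ of $Y^\circ$ satisfies $\int|g-\psi|=O(n^{-2/3})$.*

*Proof.* Lemma 2(a), (B.2) and Cauchy–Schwarz give $n^{-1}\sum_i\mathsf E\|Y_i\|^4=O(1)$. For $t=(t_1,t_2)\in\mathbb R^q\times\mathbb R$, write
$$t'Y_i=z_i(t)'(\zeta_i,\ \zeta_i^2-\mathsf E\zeta_i^2),\qquad z_i(t)=\big(\rho_it_1'\Gamma^{-1/2}\xi_i,\ \rho_i^2t_2/\omega^2\big).$$
By the definitions of $\Gamma$ and $\omega$, and the same moment bounds,
$$n^{-1}\sum_i\|z_i(t)\|^2\ge\frac{\|t_1\|^2}{\mathsf E\zeta_1^2}+\frac{t_2^2}{(\mathsf E\zeta_1^2)^2}\ge c\|t\|^2,\qquad n^{-1}\sum_i\|z_i(t)\|^4\le C\|t\|^4.\tag{5.7}$$

A characteristic function of modulus one at some $z\ne0$ has modulus one at every integer multiple of $z$. So Cramér's condition keeps the modulus away from one outside each neighbourhood of the origin, and it forces the covariance matrix to be nonsingular. Using Lemma 2(d) for (R), we get $\operatorname{Cov}(\zeta_1,\zeta_1^2)\ge cI$ for all three arrays. Then (5.7) gives $cI\le\Lambda\le CI$, and the bounds on $\psi$ follow.

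Let $f=\prod_if_i$ be the characteristic function of $Y$, where $f_i$ is that of $Y_i/\sqrt n$. The Fourier transforms of $g$ and $\psi$ are
$$\hat g(t)=f(t)\exp(-n^{-6/5}\|t\|^2/2),\qquad\hat\psi(t)=\exp(-t'\Lambda t/2)\Big(1-\frac{\mathrm i\,\mathcal K(t)}{6\sqrt n}\Big).$$
We consider three ranges of $t$.

(i) Let $\|t\|\le\log n$. Then $\sum_i|f_i-1|^2\le n^{-2}\sum_i\mathsf E(t'Y_i)^4=O(\|t\|^4/n)$. Taylor's formula gives
$$\sum_i\log f_i(t)=-\frac{t'\Lambda t}2-\frac{\mathrm i\,\mathcal K(t)}{6\sqrt n}+O(\|t\|^4/n).$$
Hence $|\hat g-\hat\psi|=O((\log n)^6/n)$.

(ii) Let $\log n<\|t\|\le b\sqrt n$. Apply $\cos x\le1-x^2/2+x^4/24$ to the difference of two independent copies of $t'Y_i/\sqrt n$, and multiply over $i$. For a small enough constant $b>0$, this gives
$$|f(t)|^2\le\exp(-t'\Lambda t+C\|t\|^4/n)\le\exp(-c\|t\|^2).$$

(iii) Let $b\sqrt n<\|t\|\le n^{3/5}\log n$. By (5.7) and the Paley–Zygmund inequality, at least $cn$ indices have $\|z_i(t)\|/\sqrt n\ge c$. For these indices, Cramér's condition gives
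$$|f_i(t)|=|\chi_\zeta(z_i(t)/\sqrt n)|\le1-c.$$
For (R) this uses Lemma 2(d). It applies because $\max_i\|\xi_i\|=O(n^{1/8})$, so that the arguments of $\chi_\zeta$ are $O(n^{1/8+1/10}\log n)=o(n^{1/4})$. Hence $|f(t)|\le\exp(-cn)$.

Beyond $n^{3/5}\log n$, the Gaussian factor in $\hat g$ has integral $O(1/n)$. So does $|\hat\psi|$ beyond $\log n$. Fourier inversion now yields
$$\|g-\psi\|_\infty=O\big((\log n)^{q+7}/n\big).$$
Finally, $g\ge0$ and $\int g=\int\psi=1$. As in Scheffé's lemma,
$$\int|g-\psi|=2\int(\psi-g)^+\le2\|g-\psi\|_\infty^{3/4}\int|\psi|^{1/4}=O(n^{-2/3}).\qquad∎$$

### 5.3. Proofs of the main results

**Proof of Theorem 1.**

*Step 1: removing the LASSO.* Suppose that $\epsilon$ is small. Lemma 1 with $b=\beta^{(1)}$ gives $\hat{\mathcal A}_n=\{1,\dots,p_0\}$. Consequently
$$\hat\epsilon=u,\qquad\|\check\beta_n^{(1)}-\beta^{(1)}\|_\infty\le\frac{\eta\lambda_n}{4n},\qquad\hat d^{(1)}=\frac{\lambda_n}{2n}C_{11}^{-1}s.$$
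By Lemma 3 for (O), we may include the smallness of $\epsilon$ in the event $E_n$. The Bootstrap errors are then the arrays (R) and (P), and Lemma 1 applies to them with $b=\check\beta_n^{(1)}$.

Thus, whenever $e$ is small, the LASSO solution plus $\hat d$ differs from its centering value by $(n^{-1}C_{11}^{-1}X_1'e,\,0)$. Multiplying this vector by $\sqrt nD_n$ gives $\Gamma^{1/2}S$, and multiplying it by $X$ gives $He$.

We have $\Gamma=\omega^2\Sigma_n$ for (O) and (R), while $(\omega^2,\Gamma)=(\check\sigma_n^2,\tilde\Sigma_n)$ for (P). So, by Lemma 3, outside an event of $\mathsf P$-probability $o(n^{-1/2})$, each of
$$\Sigma_n^{-1/2}\breve R_n,\qquad\tilde R_n,\qquad\Sigma_n^{-1/2}\breve R_n^*,\qquad\tilde R_n^*$$
equals
$$U=\{Q/(n\omega^2)\}^{-1/2}S,$$
for the corresponding array and one of the sums $Q$ in Lemma 4. The class $\mathcal C_q$ is invariant under $\Sigma_n^{-1/2}$. It is therefore enough to compare the laws of these four variables $U$.

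*Step 2: adding the noise.* Put
$$U^\circ=\frac{S^\circ}{1+V^\circ/(2\sqrt n)}.$$
By Lemmas 4 and 5, if $C$ is large, then outside an event of probability $o(n^{-1/2})$,
$$\|Y^\circ\|\le C\sqrt{\log n},\qquad\|Z\|\le\log n,\qquad\frac Q{n\omega^2}=1+\frac V{\sqrt n}+O\Big(\frac\tau{\sqrt n}\Big).$$
When these hold, $\{Q/(n\omega^2)\}^{1/2}=1+V^\circ/(2\sqrt n)+O(\tau/\sqrt n)$. Hence
$$\mathsf P(\|U-U^\circ\|>\varepsilon_n)=o(n^{-1/2}),\qquad\varepsilon_n=C\tau\sqrt{\frac{\log n}n}=o(n^{-1/2}).\tag{5.8}$$

*Step 3: changing scale.* Write $a=1+v/(2\sqrt n)$. By Lemma 5, uniformly over Lebesgue measurable $B\subset\mathbb R^q$,
$$\mathsf P(U^\circ\in B)=\int_B\int_{|v|\le\sqrt n}a^q\psi(ax,v)\,dv\,dx+O(n^{-2/3}).$$
Here $1/2\le a\le3/2$. The derivative of $a^q\psi(ax,v)$ in $a$, at $a=1$, is $\operatorname{div}_x\{x\psi(x,v)\}$. By Taylor's formula, the integrand equals
$$\psi(x,v)+\frac v{2\sqrt n}\operatorname{div}_x\{x\phi_\Lambda(x,v)\}+O\big(n^{-1}\exp(-c\|x\|^2-cv^2)\big).$$
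Extending the $v$-integral of this expression to $\mathbb R$ costs an exponentially small error. Since $\operatorname{Cov}(S)=I$, Gaussian regression gives $\int v\phi_\Lambda(x,v)\,dv=(\nu'x)\phi(x)$, where $\nu=\operatorname{Cov}(S,V)$. We obtain
$$\mathsf P(U^\circ\in B)=\int_B\{1+n^{-1/2}\Pi(x)\}\phi(x)\,dx+O(n^{-2/3}),\tag{5.9}$$
where the polynomial $\Pi$ is defined by
$$\Pi\phi=-\tfrac16\mathcal K(\partial_x,0)\phi+\tfrac12\operatorname{div}\{x(\nu'x)\phi\}.$$
It depends on the array only through
$$\mathcal K(t_1,0)=n^{-1}\sum_i(t_1'\Gamma^{-1/2}\xi_i)^3\,\mathsf Ee_i^3,\qquad\nu=\omega^{-2}\Gamma^{-1/2}\,n^{-1}\sum_i\xi_i\,\mathsf Ee_i^3.$$
By Lemma 2(b), the coefficients of $\Pi$ are bounded, and those for (R) and (P) differ by $o(1)$ from those for (O).

*Step 4: removing the noise.* Let $B\in\mathcal C_q$ and $J=[-\varepsilon_n,\varepsilon_n]^q$. Put $B^+=B+J$ and $B^-=\{x:x+J\subset B\}$. By (5.8),
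$$\mathsf P(U^\circ\in B^-)-o(n^{-1/2})\le\mathsf P(U\in B)\le\mathsf P(U^\circ\in B^+)+o(n^{-1/2}).$$
The sets $B^\pm$ arise from $B$ by enlarging or shrinking in one coordinate direction at a time. Each such step preserves convexity. It changes every line section in that direction by length at most $2\varepsilon_n$, since the section is an interval. By Fubini's theorem,
$$\Phi(B^+\setminus B^-)\le2q\varepsilon_n.$$
Cauchy–Schwarz then gives $\int_{B^+\setminus B^-}|\Pi|\phi=O(\varepsilon_n^{1/2})$. Applying (5.9) to $B^\pm$, we conclude that
$$\sup_{B\in\mathcal C_q}\Big|\mathsf P(U\in B)-\int_B(1+n^{-1/2}\Pi)\phi\Big|=o(n^{-1/2}).$$

Subtract this expansion for (O) from the one for (R) or (P). The left sides of (4.1) and (4.2) are then $o(n^{-1/2})$, uniformly on $E_n$. Since $\limsup_n\mathbb P(E_n^c)$ can be made arbitrarily small, the theorem follows. ∎

**Proof of Corollary 1.** Take $m=8$ and $\theta=1/5$. Assumptions (A.5) and (A.6) give (B.4) and (B.5).

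Assumptions (A.2) and (A.3) bound the averages of $|x_{ij}|^{2r}$, $|a_{ij}|^{2r}$ and $\|\xi_i\|^{2r}$, and they give $\sigma^2\Sigma_n\ge\delta_1I$. As $I-H$ is a contraction, (B.2) holds with $A=K_r^{1/2}$.

Assumption (A.7)(ii) says that $p_0\le\delta_1n/(\lambda_n\log n)$. Together with (4.3) and $\log(np)\le r\log n$, it gives (B.3).

The irrepresentable condition in (B.1) is (A.1). For the beta-min condition, let
$$b=\max_{j\le p_0}(C_{11}^{-1})_{jj}=\max_{j\le p_0}n^{-1}\|a_j\|^2.$$
Assumption (A.2)(i) bounds both $b^r$ and $\{(C_{11})_{11}\}^r$ by $K_r-1$. Since $b\,(C_{11})_{11}\ge1$, we get $K_r\ge2$ and hence $b\le K_r-1$. So
$$\|C_{11}^{-1}s\|_\infty+\eta\le p_0b+1\le p_0K_r.$$
Now (B.1) follows from (A.4), which reads $\min_{j\le p_0}|\beta_j|>\delta_1^{-1}K_rp_0\lambda_n/(2n)$ with $\delta_1<1$. Apply Theorem 1. ∎

**Proof of Corollary 2.** All moments of the errors and multipliers are finite, so we may take $\theta=2\delta$ and $m$ large. Assumptions (B.2), (B.4), (B.5) and the bound on $p_0$ follow as in the preceding proof.

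In Theorem 4 of DCL, and in their Theorem 5 with $\gamma<2$, the dimension satisfies $\log(np)=o(n^{2\delta})$. The bound on $\lambda_n$ in (B.3) therefore holds for any fixed $A$ and $\eta$. Assumption (A.2)(ii) gives $\|C_{11}^{-1}s\|_\infty\le p_0K_r$. So (A.1) and (A.4) imply (B.1), with $\eta$ replaced by $\min\{\eta,K_r(\delta_1^{-1}-1)\}$.

In their Theorem 5 with $\gamma\ge2$, (A.2)(i) is assumed, so (B.1) holds with the original $\eta$ as before. Here $\log(np)\le(1+o(1))n^{2\delta}$, and the stated bound on $\lambda_n$ gives (B.3). In each case Theorem 1 applies. ∎

**Proof of Proposition 1.** Here $C_{11}=1$, $C_{21}=1-\eta$, $\xi_i=1$ and $|x_{ij}|\le2$. Thus (A.1)–(A.5) and (A.7)(ii) hold with $r=4$, $K_4=259$ and small $\delta_1$. The printed (A.7)(i) holds once $\sigma(1-\eta)/\eta\ge4e^8\sqrt{259}$.

Put
$$W_1=n^{-1/2}\sum_i\epsilon_i,\qquad W_2=n^{-1/2}\sum_i(-1)^i\epsilon_i,\qquad\ell=\frac{\lambda_n}{2\sqrt n},\qquad I_n=[-(2-\eta)\ell,\ \eta\ell].$$
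Let $\varsigma(x)$ be $x$ minus the point of $I_n$ nearest to $x$. Since $\eta\ell=\sigma\sqrt{\log n}/2$,
$$\pi_n:=\mathbb P(W_2\notin I_n)\asymp n^{-1/8}(\log n)^{-1/2}.$$

In the coordinates $(t_1+(1-\eta)t_2,\ t_2)$ the design is orthogonal, and the LASSO criterion separates on $\{t_1>0\}$. For $\|W\|\le n^{1/4}$ and large $n$, minimizing it gives
$$T_n-\dot b_n=W_1+W_2\,1\{W_2\notin I_n\}.$$
If also $W_2\in I_n$, and the RB version $W^*$ of $W$ satisfies $\|W^*\|\le n^{1/4}$, the same calculation gives
$$T_n^*-\dot b_n=W_1^*+\varsigma(W_2^*).$$
On these events, $n\hat\sigma_n^2=\|\epsilon\|^2+O(\|W\|^2)$ and $n\sigma_n^{*2}=\|\epsilon^*\|^2+O(\|W^*\|^2)$. By Chebyshev's inequality, the two norm bounds hold and both scale estimates are $\sigma+O(n^{-1/4})$, outside events of (conditional) probability $O_p(n^{-1/2})$.

We now use the multivariate Berry–Esseen theorem (cf. Raič (2019)). If independent centered vectors in $\mathbb R^2$ have a sum with identity covariance, then the normal approximation to that sum has error, over convex sets, at most a constant times the sum of their third absolute moments. The vector $W^*$ has covariance $\hat\sigma_n^2I=\sigma^2I+O_p(n^{-1/2})$. Each set $\{x:|x_1+\varsigma(x_2)|\le a\}$ is a disjoint union of three convex sets. So the probability that $W^*$ lies in such a set is within $O_p(n^{-1/2})$ of the probability that $W$ does, uniformly in $a$.

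With $F(x)=\mathbb P(|W_1+x|\le\sigma)$, it follows that
$$\mathbb P^*(|\breve R_n^*|\le1)-\mathbb P(|\breve R_n|\le1)=\pi_n\,\mathbb E\big[F(\varsigma(W_2))-F(W_2)\,\big|\,W_2\notin I_n\big]+O_p(n^{-1/4}).$$
Given $W_2\notin I_n$, we have $|W_2|\to\infty$ and $\varsigma(W_2)\to0$ in probability. The right side is therefore $\pi_n\{F(0)+o_p(1)\}$, which is not $o_p(n^{-1/2})$. ∎
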